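\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GSE}{\mathcal{G}_{\mathrm{SE}}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\tg}{\tilde g}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax regret of time-varying bilevel problems:\\
when the follower's dimension replaces the leader's}
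\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader with $d$ variables observes, in Gaussian noise, the response of an unknown strongly convex follower with $m$ variables. Both act on cubes, and the response stays away from the boundary. Mauduit, Berthier and Simonetto model this response by a Gaussian process. They state that it lies in the squared exponential RKHS when the follower's objective is entire, with Gaussian growth, in the leader's action. This would give regret $\sqrt T$ up to logarithms.
We determine what is attainable in this setting. If the follower's gradient is also Lipschitz, the minimax regret is $T^{(r+1)/(r+2)}$ up to logarithms, where $r=\min(d,m)$. A scalar follower thus costs $T^{2/3}$ in every fixed dimension $d$, although for $d\ge2$ no RKHS with a continuous kernel contains all its possible responses.
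More generally, suppose that the gradient has smoothness $s_i\ge1$ along the $i$-th of the $d+m$ coordinates, with some $s_i$ finite. Under a known variation budget $V\le T$, the minimax dynamic regret is $T^{(p+1)/(p+2)}+V^{1/(p+3)}T^{(p+2)/(p+3)}$ up to logarithms, where $p$ is the sum of the $d$ largest numbers $1/s_i$. Our algorithm locates the graph of the response using only a posterior variance on the joint space. It attains the same rate for an unknown upper-level objective of the same smoothness, and $T$ additional queries cannot improve the exponents. Without the Lipschitz gradient, we determine the rate for $m\ge d$ and show that the exponent tends to one with $d$ even for $m=1$.
\end{abstract}

\section{Introduction}

A seller who posts prices, or an operator who sets tolls, is rewarded according to the reaction of another agent. That agent solves an optimization problem of its own, and only a noisy version of the solution is seen. The leader's action often enters this problem in a simple way, for instance linearly, while little is known about the follower's cost as a function of its own variables. In this work, we ask which of the two kinds of regularity decides how fast the leader can learn.

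\paragraph{Bilevel Bayesian optimization.}
At round $t$, the leader would like to solve
\begin{equation}\label{eq:bilevel}
\max_{x\in\X}\ f(x,\tg_t(x)),\qquad \tg_t(x)=\argmin_{y\in\Y}g_t(x,y),
\end{equation}
where $\X\subset\R^d$, $\Y\subset\R^m$ and $g_t$ is unknown. Building on \textbf{GP-UCB}~\citep{srinivas} and \textbf{StackelUCB}~\citep{sessa}, Mauduit, Berthier and Simonetto~\citep{mbs} fit a Gaussian process (GP) to the response $\tg_t$. Their algorithms are \textbf{GP-UCBL} and, with additional queries for time-varying problems, \textbf{W-SparQ-BL}. Both require the response to lie in a reproducing kernel Hilbert space (RKHS) on $\X$. In the time-invariant case the regret bound has order $\gamma_T\sqrt T$, where $\gamma_T$ is the information gain of the kernel.

\paragraph{The squared exponential case.}
The fastest rates in~\citep{mbs} concern the squared exponential (SE) kernel, for which $\gamma_T$ is polylogarithmic. They rest on Assumption~B.1 of that paper: $g$ is strongly convex in $y$, and entire with Gaussian growth in $x$. The response is stated to belong to the SE space under this assumption. However, for $g(x,y)=c(y)-xy$ the response is $(c')^{-1}$, which is no smoother than $c'$. Regularity in the follower's variable is thus passed on to the response, and the regret attainable under the assumption remains to be found.

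\paragraph{Known limits.}
For a response that is only known to be $b$-H\"older on $[0,1]^d$, the minimax regret is $T^{(d+b)/(d+2b)}$ up to logarithms~\citep{kleinberg,liu,singh}, and the same exponent is a lower bound for Mat\'ern-$b$ balls~\citep{scarlett}. The dimension can be reduced when the objective depends on a few linear projections~\citep{djolonga}, or when few actions are nearly optimal~\citep{jagadeesan}. We assume neither. In particular, the level sets of our responses may be curved and may change shape from level to level. Zhao et al.~\citep{zhao} show, in cooperative games with parametric rewards, that observing the follower can change the regret substantially. Recent lower bounds for stochastic bilevel optimization~\citep{gu,pan} concern gradient oracles and stationary points.

\paragraph{Learning from optimality conditions.}
Inverse optimization fits an objective by making observed decisions nearly stationary~\citep{keshavarz,bertsimas}. Marx et al.~\citep{marx} recover a function from the moments of a measure on its graph, by minimizing a Christoffel--Darboux polynomial over $y$. Our algorithm is a local, active and noise-tolerant form of the latter idea, in which the follower's stationarity condition supplies the error bound.

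\paragraph{Contributions.}
We consider strongly convex followers on cubes, with responses away from the boundary and Gaussian noise. Dimensions are fixed and rates are given up to logarithmic factors.
\begin{itemize}
\item In Section~\ref{sec:rkhs}, we show that changing the kernel does not recover the SE guarantee. Suppose that the follower's gradient is, in addition, $b$-H\"older in $y$ with $b\ge1$. A continuous kernel whose RKHS contains all responses can exist only if $d<2b$, and it then has $\gamma_T\ge cT^{d/(2b)}$.
\item In Section~\ref{sec:minimax}, we determine the minimax dynamic regret when the gradient is Lipschitz in $y$ and has a prescribed smoothness along each coordinate. The rate is set by the $d$ roughest of the $d+m$ coordinates, whichever player owns them. The upper bound also covers an unknown upper-level objective of the same smoothness, a direction left open in~\citep{mbs}.
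\item In Section~\ref{sec:literal}, we remove the Lipschitz condition. We obtain the rate for $m\ge d$, and show that for $m<d$ the leader's dimension can no longer be avoided.
\end{itemize}
Table~\ref{tab} lists the main cases.

\begin{table}[ht]
\centering
\caption{The time-invariant regret is $T^{(p+1)/(p+2)}$ up to logarithms. Here $r=\min(d,m)$, and $\nu,b\ge1$ are H\"older exponents of $\nabla_yg$. The first row is an upper bound.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Regularity in $x$ & Regularity in $y$ & $p$ & Result\\
\midrule
entire & entire & $0$ & Theorem~\ref{thm:upper}\\
entire & $b$ & $r/b$ & Corollary~\ref{cor:se}\\
$\nu$ & $b$ & $r/\min(\nu,b)+(d-r)/\nu$ & Theorems~\ref{thm:lower} and~\ref{thm:upper}\\
entire & no bound, $m\ge d$ & $d$ & Theorem~\ref{thm:literal}\\
entire & no bound, $m<d$ & between $\max(m,d/2)$ and $d$ & Theorem~\ref{thm:literal}\\
\bottomrule
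\end{tabular}
\end{table}

\section{Problem formulation}

Let $\X=[0,1]^d$ and $\Y=[-2,2]^m$, and write $|\cdot|$ for the Euclidean norm. The objectives $g_1,\dots,g_T$ are fixed before play. After choosing $x_t$, the leader observes
\[
y_t=\tg_t(x_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I_m),
\]
together with the reward $f(x_t,\tg_t(x_t))$ in $\mathcal N(0,\sigma^2)$ noise. All noise terms are independent. Our algorithm uses the observed reward only when $f$ is unknown. An \emph{additional query} at round $t$ returns such an observation at any point of $\X$ and incurs no regret. Algorithms may be randomized, and they are evaluated by the dynamic regret
\[
R_T=\sum_{t=1}^T\Big(\max_{x\in\X}f(x,\tg_t(x))-f(x_t,\tg_t(x_t))\Big).
\]
Since RKHS norms of the responses may be infinite, we measure temporal change by a variation budget in the supremum norm, as in~\citep{besbes}:
\begin{equation}\label{eq:budget}
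\sum_{t=1}^{T-1}\sup_{x\in\X}|\tg_{t+1}(x)-\tg_t(x)|\le V.
\end{equation}
Throughout, $T\ge2$ and $0\le V\le T$. The time-invariant problem is $V=0$. All our rates have the form
\[
\Psi_p(T,V)=\max\Big\{T^{\frac{p+1}{p+2}},\ V^{\frac1{p+3}}T^{\frac{p+2}{p+3}}\Big\},
\]
which is nondecreasing in $p$.

\begin{assumption}[Strong convexity]\label{as:convex}
The function $g$ is continuous. For each $x$, the function $g(x,\cdot)$ is continuously differentiable and $\mu$-strongly convex, and its minimizer $\tg(x)$ lies in $[-3/2,3/2]^m$.
\end{assumption}

We write $F=\nabla_yg$. Assumption~\ref{as:convex} gives
\begin{equation}\label{eq:residual}
F(x,\tg(x))=0,\qquad |y-\tg(x)|\le|F(x,y)|/\mu\quad\text{for all }(x,y)\in\X\times\Y.
\end{equation}

\begin{assumption}[SE assumption of~\citep{mbs}]\label{as:se}
The function $g$ is twice differentiable in $y$. For each $y$, the function $g(\cdot,y)$ has an entire extension with $|g(\zeta,y)|\le Me^{c_0|\zeta|^2}$ on $\mathbb C^d$.
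\end{assumption}

For $s\ge1$, the $C^s$ norm of a function on an interval is the maximum of the supremum norms of its derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the H\"older constant of the last one, with exponent $s+1-\lceil s\rceil$. We write $z=(x,y)\in\R^{d+m}$. A property holds \emph{along $z_i$} if it holds for every choice of the other coordinates.

\begin{assumption}[Coordinatewise smoothness]\label{as:smooth}
Let $\mathbf s\in[1,\infty]^{d+m}$. The gradient $F$ is bounded by $M$ and is $M$-Lipschitz in $y$. Moreover, for each $i$:
\begin{enumerate}
\item[(S1)] if $s_i<\infty$, each component of $F$ has $C^{s_i}$ norm at most $M$ along $z_i$;
\item[(S2)] if $s_i=\infty$, then along $z_i$ the function $g$ has an entire extension bounded by $Me^{c_0|\zeta|^2}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Upper level]\label{as:f}
Either $f$ is known and $M$-Lipschitz, or $f$ is unknown and satisfies Assumption~\ref{as:smooth} with $f$ in place of both $F$ and $g$.
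\end{assumption}

We use three classes of followers. The class $\G(\mathbf s)$ is defined by Assumptions~\ref{as:convex} and~\ref{as:smooth}, and the class $\GSE$ by Assumptions~\ref{as:convex} and~\ref{as:se}. For $1\le b<\infty$, the class $\GSE(b)$ consists of the members of $\GSE$ whose gradient is bounded by $M$, is $M$-Lipschitz in $y$, and satisfies (S1) with exponent $b$ along each $y_j$. After enlarging $M$,
\begin{equation}\label{eq:inclusion}
\GSE(b)\subset\G(\underbrace{\infty,\dots,\infty}_{d},\underbrace{b,\dots,b}_{m}).
\end{equation}

We fix $\sigma,c_0>0$ and $0<\mu\le1/2$, and take $M$ larger than a constant depending on $d,m,c_0$ and the smoothness exponents. Rescaling $g$ does not change its response, so the restriction on $\mu$ is a normalization. The learner knows these parameters as well as $T$ and $V$. The positive constants $c,C$ may depend on the parameters, but not on $T$ or $V$. The proofs are collected in Appendix~\ref{app:proofs}.

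\section{Limits of GP models of the response}\label{sec:rkhs}

A natural reaction to the example in the introduction is to keep \textbf{GP-UCBL} and use a rougher kernel. For a kernel $k$ on $\X$, let
\[
\gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_j)]_{i,j\le T}\big).
\]
We write $\tg^1$ for the first coordinate of the response.

\begin{theorem}[Kernels on the leader's space]\label{thm:rkhs}
Let $d,m\ge1$ and $b\ge1$.
\begin{enumerate}
\item Let $k$ be a continuous positive semidefinite kernel on $\X$ such that $\tg^1\in\Hk$ for every $g\in\GSE(b)$. Then $d<2b$, and there is $c_k>0$ such that $\gamma_T\ge c_kT^{d/(2b)}$ for all large $T$.
\item In the time-invariant problem, fix $x_1,\dots,x_T$ in advance. Every estimator $\hat u=w_0+\sum_{t}y_t^1w_t$, where $w_0,\dots,w_T\in L^2(\X)$ do not depend on the observations, satisfies
\[
\sup_{g\in\GSE(b)}\E\|\hat u-\tg^1\|_{L^2(\X)}^2\ge c\,T^{-2b/(2b+d)}.
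\]
\end{enumerate}
Both statements remain true if only followers that are affine in $x$ are considered.
\end{theorem}

\paragraph{Remark.}
The first statement assumes no bound on the RKHS norms. It excludes the SE kernel for every $b$, so the membership stated after Assumption~B.1 of~\citep{mbs} does not hold. For $b=1$ and $d\ge2$, it excludes every continuous kernel. When a suitable kernel exists, even a regret bound of the form $\sqrt{T\gamma_T}$ is at least of order $T^{1/2+d/(4b)}$. The second statement covers the posterior mean of any fixed kernel, including a misspecified one. Guarantees that assume RKHS membership directly, as in~\citep{sessa}, are not affected.

\section{Minimax regret for followers with a Lipschitz gradient}\label{sec:minimax}

Sort the entries of $\mathbf s$ as $s_{(1)}\le\dots\le s_{(d+m)}$ and define, with $1/\infty=0$,
\begin{equation}\label{eq:p}
p(\mathbf s)=\frac1{s_{(1)}}+\dots+\frac1{s_{(d)}}.
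\end{equation}
The sum has $d$ terms because $F$ matters only near the graph of the response, which is a $d$-dimensional surface in $\R^{d+m}$. The hardest graphs are those parametrized by the $d$ roughest coordinates.

\subsection{Lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $p=p(\mathbf s)>0$. There is a linear reward $f$ with the following property. For every algorithm that knows $f$ and makes at most $T$ additional queries, some sequence in $\G(\mathbf s)$ satisfying~\eqref{eq:budget} gives
\[
\E R_T\ge c\,\Psi_p(T,V).
\]
The followers in this sequence are $C^\infty$. They are affine in $x$ if all leader coordinates have $s_i=\infty$.
\end{theorem}

\subsection{Locating the graph from a posterior variance}

We now place a GP on $F$, over the joint space $\X\times\Y$. Each estimate $\hat y$ of a response $\tg(x)$ provides an input $(x,\hat y)$ at which $F$ nearly vanishes. All labels are therefore zero, and so is the posterior mean. The posterior variance is still informative. Wherever it is small, $F$ is small, and by~\eqref{eq:residual} the point is close to the graph. This argument never estimates $F$, which in any case cannot be identified from responses.

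Let $\bar s$ be the largest finite entry of $\mathbf s$, or $1$ if there is none, and set
\[
D=\lceil3\log_2T\rceil+\lceil\bar s\rceil,\qquad n=(D+1)^{d+m}.
\]
For an accuracy $\Delta\le1$, cut the $i$-th side of $\X\times\Y$ into $\lceil\Delta^{-1/s_i}\rceil$ equal intervals. This partitions $\X\times\Y$ into boxes. On each box, let $\Phi(z)\in\R^n$ list the products of Legendre polynomials of degree at most $D$ in each coordinate, orthonormal for the uniform probability measure on the box. If the data points in the box containing $z$ are $z^1,\dots,z^j$, define
\begin{equation}\label{eq:variance}
\Lambda=\Delta^2I_n+\sum_{l=1}^j\Phi(z^l)\Phi(z^l)^\top,\qquad \kappa(z)=\Phi(z)^\top\Lambda^{-1}\Phi(z).
\end{equation}
Then $\Delta^2\kappa$ is the posterior variance for the kernel $\Phi(z)^\top\Phi(z')$ with noise variance $\Delta^2$. We call $z$ \emph{certified} if $\kappa(z)\le1$. Its \emph{score} is
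\begin{equation}\label{eq:score}
S(z)=f(z)\quad\text{if $f$ is known},\qquad
S(z)=\Phi(z)^\top\Lambda^{-1}\sum_{l=1}^j\hat f^l\,\Phi(z^l)\quad\text{otherwise},
\end{equation}
where $\hat f^l$ is the average reward stored with $z^l$.

Algorithm~\ref{alg}, \textbf{W-Graph-BL}, combines these certificates with three standard devices: sampling only where a prediction is not certified~\citep{strehl}, phased elimination~\citep{lattimore}, and restarts on windows~\citep{besbes}.

\begin{algorithm}[ht]
\caption{W-Graph-BL}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $V$, $\mathbf s$, constants $C_1,C_2$
\State $p\gets p(\mathbf s)$,\quad $\eps\gets\Psi_p(T,V)/T$,\quad $W\gets\lfloor\eps^{-p-2}\rfloor$
\For{each window of $W$ consecutive rounds}
\State $\A\gets\X$
\For{$\Delta=1,\frac12,\frac14,\dots$, until the window ends}
\State Form the boxes for accuracy $\Delta$, with no data
\While{some $x\in\A$ has no $y\in\Y$ with $(x,y)$ certified}
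\State Play $x$ for a batch of $\lceil C_1\Delta^{-2}\log T\rceil$ rounds
\State Let $\hat y$ be the projection on $\Y$ of the average observed response
\State Add $(x,\hat y)$ to the data, and store the average observed reward
\EndWhile
\State For each $x\in\A$, choose $y(x)$ with $(x,y(x))$ certified
\State $\A\gets\{x\in\A:\ S(x,y(x))\ge\sup_{x'\in\A}S(x',y(x'))-3C_2n^2\Delta\}$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Dynamic regret analysis}

We call one iteration of the loop over $\Delta$ a \emph{phase}.

\begin{proposition}[One phase]\label{prop:phase}
Let $g\in\G(\mathbf s)$, let Assumption~\ref{as:f} hold, and let $1/T\le\Delta\le1$. Suppose that in every completed batch of the phase, at an action $x$, the average response is within $2\Delta$ of $\tg(x)$ and the average reward is within $(M+1)\Delta$ of $f(x,\tg(x))$. Then, for $C_2$ large enough:
\begin{enumerate}
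\item the phase contains at most $Cn^4\Delta^{-p(\mathbf s)}$ batches;
\item every certified $(x,y)$ satisfies $|y-\tg(x)|\le C_2n^2\Delta$ and $|S(x,y)-f(x,\tg(x))|\le C_2n^2\Delta$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Regret of W-Graph-BL]\label{thm:upper}
Let $\mathbf s\in[1,\infty]^{d+m}$, let Assumption~\ref{as:f} hold, and take $C_1,C_2$ large enough. For every sequence in $\G(\mathbf s)$ satisfying~\eqref{eq:budget}, W-Graph-BL makes no additional query and achieves
\[
\E R_T\le C\,\Psi_{p(\mathbf s)}(T,V)\,(\log T)^{6(d+m)+1}.
\]
\end{theorem}

For the profile in~\eqref{eq:inclusion}, we have $p(\mathbf s)=\min(d,m)/b$, and the followers of Theorem~\ref{thm:lower} belong to $\GSE(b)$. This gives the following.

\begin{corollary}[The SE assumption with a H\"older gradient]\label{cor:se}
Let $b\ge1$ and $r=\min(d,m)$. In the worst case over rewards satisfying Assumption~\ref{as:f}, the minimax expected regret over $\GSE(b)$ is, up to logarithmic factors,
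\[
T^{\frac{r+b}{r+2b}}+V^{\frac b{r+3b}}\,T^{\frac{r+2b}{r+3b}}.
\]
This holds whether $f$ is known or unknown, and for any number of additional queries between $0$ and $T$.
\end{corollary}

\paragraph{Remark.}
For $m<d$, the exponent no longer involves $d$, and it is smaller than the H\"older exponent $(d+b)/(d+2b)$. In all dimensions, the time-invariant exponent $\frac12+\frac r{2r+4b}$ is smaller than the exponent $\frac12+\frac d{4b}$ of Section~\ref{sec:rkhs}. Among the classes $\G(\mathbf s)$, regret $\sqrt T$ up to logarithms is attainable for $V=0$ exactly when all $d+m$ exponents are infinite.

\section{Followers without a curvature upper bound}\label{sec:literal}

Assumption~\ref{as:se} alone allows arbitrarily large Hessians in $y$. We now ask how much of Corollary~\ref{cor:se} survives.

\begin{theorem}[Regret over $\GSE$]\label{thm:literal}
Let $q=\max\{\min(d,m),\,d/2\}$.
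\begin{enumerate}
\item For every known $M$-Lipschitz $f$, an algorithm without additional queries achieves $\E R_T\le C\,\Psi_d(T,V)(\log T)^C$ on all sequences in $\GSE$ satisfying~\eqref{eq:budget}.
\item For some known linear $f$, every algorithm with at most $T$ additional queries has $\E R_T\ge c\,\Psi_q(T,V)$ on some such sequence.
\end{enumerate}
\end{theorem}

The two bounds match up to logarithms when $m\ge d$. For $m=1$, the regret is at least of order $T^{(d+2)/(d+4)}$, against $T^{2/3}$ with a Lipschitz gradient. The added condition in Corollary~\ref{cor:se} therefore cannot be dropped.

\section{Conclusion}

For a strongly convex follower with an interior response and a Lipschitz gradient, the regret exponent is determined by the $d$ roughest coordinates of the lower-level problem. Analyticity in the leader's action does not give $\sqrt T$ regret, but it replaces $d$ by $\min(d,m)$. Information-gain bounds for an RKHS containing the responses cannot capture this gain. A GP on the stationarity condition does.

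Our results concern the number of observations. We have not optimized the logarithmic factors, whose exponent depends on the dimensions, and we make no claim about running time. Without a curvature upper bound, the exact exponent for $m<d$ remains open.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Limits of GP models}

The proof uses orthogonal ridge functions, as in Barron's lower bound for linear approximation~\citep{barron}. Thresholds of the form $b>d/2$ for embedding full smoothness spaces in an RKHS appear in~\citep{scholpple}, spectral lower bounds on the information gain in~\citep{janz}, and the averaging argument for linear estimators goes back to~\citep{donoho}.

\begin{proof}[Proof of Theorem~\ref{thm:rkhs}]
\textbf{Step 1: A family of followers.}
Let $E$ be the closure of $C^\infty([-3,3])$ in the $C^b$ norm. Its elements are continuously differentiable. The set $P=\mathbb S^{d-1}\times\{h\in E:\|h\|_{C^b}\le1/2\}$ is a complete metric space. For $(e,h)\in P$, put $\tau_e(x)=\langle e,x\rangle/\sqrt d\in[-1,1]$ and $\varphi=\mathrm{id}+h$. Then $1/2\le\varphi'\le3/2$ and the range of $\varphi$ contains $[-2,2]$. The identity $(\varphi^{-1})'=1/(\varphi'\circ\varphi^{-1})$ shows that $\varphi^{-1}$ has $C^b$ norm bounded in terms of $b$. Hence
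\[
g_{e,h}(x,y)=\int_0^{y_1}\varphi^{-1}(t)\,dt-y_1\tau_e(x)+\frac12\sum_{j\ge2}y_j^2
\]
belongs to $\GSE(b)$ and is affine in $x$. Its response is $(u_{e,h},0,\dots,0)$ with $u_{e,h}=\tau_e+h\circ\tau_e$.

For $\omega\in\mathbb Z^d\setminus\{0\}$ and $e=\omega/|\omega|$, let $h_\omega(t)=\sqrt2\cos(2\pi\sqrt d\,|\omega|t)$. Then
\[
\|h_\omega\|_{C^b}\le C|\omega|^b,\qquad \psi_\omega(x):=h_\omega(\tau_e(x))=\sqrt2\cos(2\pi\langle\omega,x\rangle).
\]
The $\psi_\omega$ are orthonormal in $L^2(\X)$ over any set of frequencies containing no opposite pair.

\textbf{Step 2: A uniform norm bound.}
In Steps 2 and 3, constants may depend on $k$. Closed balls of $\Hk$ are weakly compact, hence closed under pointwise limits. The sets $\{(e,h):\|u_{e,h}\|_{\Hk}\le B\}$, $B\in\mathbb N$, are therefore closed, and they cover $P$. By Baire's theorem, one of them has an interior point. So there are $B$, a nonempty open $U\subset\mathbb S^{d-1}$ with $U\cap(-U)=\emptyset$, a function $h_0$ and $\eta>0$ such that $\|h_0\|_{C^b}+\eta\le1/2$ and
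\[
\|u_{e,h}\|_{\Hk}\le B\qquad\text{whenever }e\in U,\ h\in E,\ \|h-h_0\|_{C^b}\le\eta .
\]
We have $u_{e,h_0+ah_\omega}-u_{e,h_0}=a\psi_\omega$. Taking $a=\eta/\|h_\omega\|_{C^b}$ gives $\|\psi_\omega\|_{\Hk}\le C|\omega|^b$ whenever $\omega/|\omega|\in U$.

\textbf{Step 3: Eigenvalues and information gain.}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive Mercer eigenvalues of $k$ on $L^2(\X)$, with eigenfunctions $\phi_j$. Every $u\in\Hk$ lies in their closed span, and $\|u\|_{\Hk}^2=\sum_j\langle u,\phi_j\rangle^2/\lambda_j$. For each $N$, the cone over $U$ contains a set $\Omega$ of $2N$ nonzero lattice points of norm at most $CN^{1/d}$. The weights $a_j=\sum_{\omega\in\Omega}\langle\psi_\omega,\phi_j\rangle^2$ lie in $[0,1]$ and sum to $2N$. Hence
\[
\frac N{\lambda_N}\le\sum_j\frac{a_j}{\lambda_j}=\sum_{\omega\in\Omega}\|\psi_\omega\|_{\Hk}^2\le CN^{1+2b/d},
\]
that is, $\lambda_N\ge cN^{-2b/d}$. Since $\sum_j\lambda_j=\int k(x,x)\,dx<\infty$, this forces $d<2b$.

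Let $K$ be the kernel matrix of $T$ independent uniform points. Then $\det(I+\sigma^{-2}K)$ is the sum of all principal minors of $\sigma^{-2}K$, which are nonnegative. By Mercer's expansion and the Cauchy--Binet formula, a principal minor of $K$ of order $N$ has expectation $N!\sum_{j_1<\dots<j_N}\lambda_{j_1}\cdots\lambda_{j_N}\ge N!\,\lambda_N^N$. For $N\le T/2$, it follows that
\[
\E\det(I+\sigma^{-2}K)\ge\binom TN N!\,(\lambda_N/\sigma^2)^N\ge\Big(\frac{T\lambda_N}{2\sigma^2}\Big)^N.
\]
This is at least $2^N$ for $N=\lfloor c'T^{d/(2b)}\rfloor$ with $c'$ small, which proves the first statement.

\textbf{Step 4: Linear estimators.}
Let $\mathcal R$ be the supremum in the second statement. Take a set $\Omega$ of $N$ nonzero frequencies, without opposite pairs and of norm at most $CN^{1/d}$. With $a=cN^{-b/d}$ and $e=\omega/|\omega|$, both $u_{e,0}$ and $u_{e,0}+a\psi_\omega$ arise in Step 1. At each of them the bias of $\hat u$ has norm at most $\sqrt{\mathcal R}$. Subtracting the two biases gives
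\[
a\,\Big\|\psi_\omega-\sum_t\psi_\omega(x_t)w_t\Big\|_{L^2}\le2\sqrt{\mathcal R}.
\]
If $\mathcal R\le a^2/16$, take the inner product with $\psi_\omega$ and sum over $\Omega$:
\[
\frac N2\le\sum_t\Big\langle w_t,\sum_{\omega\in\Omega}\psi_\omega(x_t)\psi_\omega\Big\rangle\le\Big(\sum_t\|w_t\|_{L^2}^2\Big)^{1/2}\sqrt{2NT}.
\]
The integrated variance $\sigma^2\sum_t\|w_t\|^2_{L^2}$ is then at least $\sigma^2N/(8T)$. Thus $\mathcal R\ge\min\{a^2/16,\sigma^2N/(8T)\}$, and we choose $N=\lceil T^{d/(2b+d)}\rceil$.
\end{proof}

\subsection{Lower bound}

We first state the usual testing argument~\citep{kleinberg,besbes} in a form that allows additional queries.

\begin{lemma}\label{lem:testing}
Let $p>0$ and let $f$ be $M$-Lipschitz. Suppose that for all small $\eps$ there are continuous maps $u_0,\dots,u_J:\X\to\Y$, with $J\ge c\eps^{-p}$, and disjoint Borel sets $U_1,\dots,U_J$ such that, for $j\ge1$,
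\[
f(x,u_0(x))\equiv0,\qquad u_j=u_0\text{ outside }U_j,\qquad|u_j-u_0|\le C\eps,\qquad\max_xf(x,u_j(x))\ge\eps.
\]
Then there is a random sequence of such responses, with variation at most $V/2$, on which every algorithm with at most $T$ additional queries has $\E R_T\ge c'\Psi_p(T,V)$.
\end{lemma}

\begin{proof}
Set $\eps=c_2\Psi_p(T,V)/T\le c_2$ and $\ell=\min\{T,\lfloor c_1\eps^{-p-2}\rfloor\}$. We choose $c_1$ small, and then $c_2$ small. In particular $\ell\ge1$ and $J\ge144$. Form $K=\lfloor T/\ell\rfloor\ge T/(2\ell)$ epochs of $\ell$ rounds. Each epoch uses $u_j$ for an independent uniform $j\in\{1,\dots,J\}$, and the last response is kept for any remaining rounds.

If $\ell=T$, the variation is zero. For small $c_2$, this is the case whenever the first term of $\Psi_p$ is the larger. If $\ell<T$, we therefore have $\eps=c_2(V/T)^{1/(p+3)}$, and the variation is at most $C\eps T/\ell\le Cc_1^{-1}c_2^{p+3}V\le V/2$.

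Fix an epoch and condition on the past. Consider its observations, additional ones included, truncated after the first $9\ell$. Let $P_j$ be the law of this record under $u_j$, and let $N_j$ count its observations in $U_j$. Since $\sum_jN_j\le9\ell$, the average over $j$ of $P_0(N_j\ge\ell/2)$ is at most $18/J\le1/8$. The chain rule gives $\mathrm{KL}(P_0\|P_j)\le C\eps^2\,\E_0N_j$. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_j$ is at most $(C\eps^2\ell/J)^{1/2}$, which is at most $1/8$ for small $c_1$. Hence, for the true index $j$, the event $N_j\ge\ell/2$ has probability at most $1/4$.

At most $T/(8\ell)\le K/4$ epochs contain more than $8\ell$ additional queries. In expectation, at least $K/2$ epochs thus have an untruncated record and $N_j<\ell/2$. In each of them, at least $\ell/2$ rounds are played outside $U_j$, at a cost of at least $\eps$ per round. So $\E R_T\ge K\ell\eps/4\ge T\eps/8$.
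\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: A graph along the roughest coordinates.}
Let $I\subset\{1,\dots,d+m\}$ index $d$ smallest entries of $\mathbf s$. There are as many follower coordinates in $I$ as leader coordinates outside $I$. Match them by a bijection $\pi$. Define a linear map $u_0$ by $u_0(x)_j=x_{\pi(j)}$ if the coordinate $y_j$ belongs to $I$, and $u_0(x)_j=0$ otherwise. The coordinates in $I$ of $z(x)=(x,u_0(x))$ are then a permutation of $x_1,\dots,x_d$.

Relabel so that $y_1$ has the smallest exponent among the follower coordinates, and set
\[
f(x,y)=y_1-u_0(x)_1,\qquad g_0(x,y)=\tfrac12|y|^2-\langle u_0(x),y\rangle.
\]
The response of $g_0$ is $u_0$, and $f(x,u_0(x))=0$.

\textbf{Step 2: Perturbations.}
Fix a smooth $\chi:\R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Let $A\ge4$ be a large constant and let $\eps\le1/A$. For finite $s_i$, put $\rho_i=(A\eps)^{1/s_i}\in[A\eps,1]$. For $a\in\X$, define
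\[
g_a=g_0-h_a,\qquad h_a(z)=\eps\,\big(y_1-u_0(a)_1\big)\prod_{i:\,s_i<\infty}\chi\Big(\frac{z_i-z_i(a)}{\rho_i}\Big).
\]
Each component of $\nabla_yh_a$ is $\eps$ times a coefficient in $[0,1]$ times a product of fixed smooth, compactly supported functions of the rescaled variables $(z_i-z_i(a))/\rho_i$. Indeed, the coefficient of $\partial_{y_1}h_a$ is $1$. For $j\ge2$, the coefficient of $\partial_{y_j}h_a$ is $0$ if $s_{d+j}=\infty$, and it is $\rho_{d+1}/\rho_{d+j}\le1$ otherwise, by the choice of $y_1$. Consequently
\[
|\nabla_yh_a|\le C\eps,\qquad\|\nabla^2_{yy}h_a\|\le C/A,
\]
and for finite $s_i$ the $C^{s_i}$ norm of $\nabla_yh_a$ along $z_i$ is at most $C\eps\rho_i^{-s_i}=C/A$. In the coordinates with $s_i=\infty$, the function $g_a$ is a polynomial of degree at most two with bounded coefficients. It is affine in $x$ if all leader coordinates are of this kind. For large $A$, it is thus $\frac12$-strongly convex in $y$ and satisfies Assumption~\ref{as:smooth}. Its gradient at $u_0(x)\in[0,1]^m$ has norm at most $C\eps$, so $|\tg_a-u_0|\le C\eps$. For small $\eps$, this gives $g_a\in\G(\mathbf s)$.

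\textbf{Step 3: The responses.}
Let $U_a$ be the set of $x$ such that $|z_i(x)-z_i(a)|<\rho_i$ for all $i\in I$ with $s_i<\infty$. Outside $U_a$, the gradient $\nabla_yh_a$ vanishes at $z(x)$, so $\tg_a(x)=u_0(x)$. Near the point $(a,u_0(a)+\eps e_1)$ all cutoffs equal $1$, so this point is stationary. Hence $\tg_a(a)=u_0(a)+\eps e_1$ and $f(a,\tg_a(a))=\eps$.

By Step 1, the coordinates $z_i(a)$, $i\in I$, range freely over $[0,1]^d$. Placing those with finite $s_i$ on grids of spacing $2\rho_i$ yields at least $\prod_{i\in I,\,s_i<\infty}(2\rho_i)^{-1}\ge c\eps^{-p}$ disjoint sets $U_a$. Lemma~\ref{lem:testing} now applies.
\end{proof}

\subsection{Upper bound}

We use three classical facts about polynomials of degree at most $D$ in one variable.
\begin{enumerate}
\item[(P1)] An entire function bounded by $B$ on $\{|\zeta|\le4\}$ is within $B2^{-D}$ of its Taylor polynomial on $[-2,2]$, by Cauchy's estimates.
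\item[(P2)] Markov's inequality: $\sup_{[0,1]}|Q'|\le2D^2\sup_{[0,1]}|Q|$.
\item[(P3)] The Legendre polynomials $L_0,\dots,L_D$, orthonormal for the uniform probability on an interval, satisfy $\sum_jL_j^2\le\sum_j(2j+1)=(D+1)^2$ there. Hence $|\Phi|\le n$, and the orthogonal projection on their span has norm at most $D+1$ for the supremum norm.
\end{enumerate}

\begin{lemma}[Geometry of the graph]\label{lem:graph}
Let $g\in\G(\mathbf s)$ and $1/T\le\Delta\le1$. Let $u$ be a component of $F$, or an unknown reward as in Assumption~\ref{as:f}.
\begin{enumerate}
\item On each box, there is $\theta\in\R^n$ with $|\theta|\le M$ and $|u-\theta^\top\Phi|\le Cn\Delta$.
\item For all $x,x'\in\X$,
\begin{equation}\label{eq:modulus}
|\tg(x)-\tg(x')|\le C\big(T^{-1}+D^2|x-x'|\big).
\end{equation}
\item The set $\Gamma=\{(x,y):|y-\tg(x)|\le2\Delta\}$ meets at most $Cn^2\Delta^{-p(\mathbf s)}$ boxes.
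\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: One coordinate.}
If $s_i<\infty$, the $i$-th side of a box has length at most $4\Delta^{1/s_i}$. By Taylor's formula, along this side $u$ is within $C\Delta$ of a polynomial of degree at most $D$.

If $s_i=\infty$, we claim that along $z_i$ the function $u$ is within $C/T\le C\Delta$ of such a polynomial. For $u=f$ this follows from (P1). For $u=F_j$ and $z_i=y_j$, the function $u$ is the derivative of an entire function bounded by $C$ on $\{|\zeta|\le5\}$, and (P1) applies again. In the remaining case $y_j$ is frozen. Since $F$ is Lipschitz in $y$, the function $F_j$ is within $M/T$ of
\[
\pm T\big(g(x,y\pm e_j/T)-g(x,y)\big),
\]
where the sign is chosen to stay in $\Y$. This quotient is entire in $z_i$ and bounded by $CT$ on $\{|\zeta|\le4\}$. As $2^{-D}\le T^{-3}$, the claim follows from (P1).

\textbf{Step 2: Modulus of continuity.}
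Along a leader coordinate with finite $s_i$, the function $u$ is $M$-Lipschitz. Along one with $s_i=\infty$, the polynomial from Step 1 is bounded by $C$, and (P2) applies. Changing one coordinate at a time gives
\[
|u(x,y)-u(x',y)|\le C\big(T^{-1}+D^2|x-x'|\big).
\]
This holds for every $T$, so $u$ is continuous. By~\eqref{eq:residual},
\[
\mu|\tg(x)-\tg(x')|\le|F(x,\tg(x'))-F(x',\tg(x'))|,
\]
which proves~\eqref{eq:modulus}.

\textbf{Step 3: Approximation on a box.}
Let $\Pi_i$ be the Legendre projection in the variable $z_i$. By Step 1 and (P3), $\|u-\Pi_iu\|_\infty\le C(D+2)\Delta$. The identity
\[
u-\Pi_1\cdots\Pi_{d+m}u=\sum_{i=1}^{d+m}\Pi_1\cdots\Pi_{i-1}(u-\Pi_iu)
\]
bounds the error of the full projection by $Cn\Delta$. Its coefficient vector satisfies $|\theta|\le M$ by Bessel's inequality.

\textbf{Step 4: Counting boxes.}
Put $\rho_i=\Delta^{1/s_{(i)}}$, so that $\Delta\le\rho_1\le\dots\le\rho_{d+m}\le1$. The corresponding side of a box has length at least $\rho_i/2$. Cover $\X$ by $C\rho_d^{-d}$ cubes of side $\rho_d$. By~\eqref{eq:modulus}, the part of $\Gamma$ above one cube has diameter at most $CD^2\rho_d$. The number of boxes it meets is therefore at most
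\[
\prod_{i=1}^{d+m}\Big(2+\frac{CD^2\rho_d}{\rho_i}\Big)\le Cn^2\prod_{i=1}^d\frac{\rho_d}{\rho_i}.
\]
Summing over the cubes gives $Cn^2/(\rho_1\cdots\rho_d)=Cn^2\Delta^{-p(\mathbf s)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
\textbf{Step 1: Number of batches.}
An action $x$ is played only if no point above it is certified. Whatever $\hat y$ turns out to be, the new data point thus has $\kappa>1$. Adding it multiplies $\det\Lambda$ by $1+\kappa>2$. If a box holds $j\le T$ data points, the inequality of arithmetic and geometric means and $|\Phi|\le n$ give
\[
2^j\le\det(\Lambda/\Delta^2)\le(1+jn/\Delta^2)^n\le(1+nT^3)^n.
\]
Hence $j\le Cn\log T\le Cn^2$. Projection on $\Y$ does not increase the distance to $\tg(x)$, so all data points lie in $\Gamma$. The first statement follows from Lemma~\ref{lem:graph}, since at most one batch is incomplete.

\textbf{Step 2: Certified points are near the graph.}
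Let $z=(x,y)$ be certified, and let $\theta$ approximate a component $u$ of $F$ on its box. At a data point $z^l\in\Gamma$, stationarity and the Lipschitz condition give $|u(z^l)|\le2M\Delta$. Thus $|\theta^\top\Phi(z^l)|\le Cn\Delta$, and
\[
\theta^\top\Lambda\theta=\Delta^2|\theta|^2+\sum_l\big(\theta^\top\Phi(z^l)\big)^2\le Cn^4\Delta^2.
\]
By the Cauchy--Schwarz inequality, $|\theta^\top\Phi(z)|\le(\theta^\top\Lambda\theta)^{1/2}\kappa(z)^{1/2}\le Cn^2\Delta$. So $|F(z)|\le Cn^2\Delta$, and~\eqref{eq:residual} yields $|y-\tg(x)|\le Cn^2\Delta$.

\textbf{Step 3: Scores.}
Since $f$ is Lipschitz in $y$, it remains to show that $|S(z)-f(z)|\le Cn^2\Delta$ when $f$ is unknown. Let $\theta$ approximate $f$ on the box. The errors $\delta_l=\hat f^l-\theta^\top\Phi(z^l)$ satisfy $|\delta_l|\le Cn\Delta$. If $H$ is the matrix with rows $\Phi(z^l)^\top$, then
\[
S(z)-\theta^\top\Phi(z)=\Phi(z)^\top\Lambda^{-1}\big(H^\top\delta-\Delta^2\theta\big).
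\]
We have $|\Lambda^{-1/2}\Phi(z)|\le1$, $\|\Lambda^{-1/2}H^\top\|\le1$ and $\|\Lambda^{-1/2}\|\le1/\Delta$. The right-hand side is therefore at most $|\delta|+\Delta|\theta|\le Cn^2\Delta$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are at most $T$ batches. Conditionally on the past, the average noise in a completed batch is Gaussian. For large $C_1$, with probability at least $1-1/T$, its norm is at most the current $\Delta$ in every completed batch. The regret of a round is bounded, so the complementary event contributes at most $C$ to $\E R_T$. We work on the good event.

\textbf{Step 1: Elimination within a window.}
Let $g$ be the first objective of a window, and let $v$ be the part of the sum~\eqref{eq:budget} inside this window. Put $G(x)=f(x,\tg(x))$ and let $x^*$ maximize $G$. The regret of a round in the window is at most $G(x^*)-G(x_t)+2Mv$.

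Let $\delta=\max(\eps,v)$, and note that $\eps\ge T^{-1/2}$. If $\delta>1$, the regret of the window is at most $CW\delta$. Otherwise, Proposition~\ref{prop:phase} applies to every phase with $\Delta\ge\delta$. At the end of such a phase, all scores are within $C_2n^2\Delta$ of $G$. By induction $x^*$ is retained, and every retained action satisfies
\[
G(x^*)-G(x)\le5C_2n^2\Delta.
\]

\textbf{Step 2: Regret of a window.}
Consider a phase with $\Delta\ge\delta$. Its actions have $G(x^*)-G(x)\le Cn^2\Delta$, by the previous phase, or by boundedness when $\Delta=1$. It lasts at most $Cn^4\Delta^{-p-2}\log T$ rounds. Summing the geometric series, these phases contribute at most $Cn^6\eps^{-p-1}\log T\le Cn^6W\eps\log T$.

In later phases the certificates may be wrong. However, the sets $\A$ are nested and never empty, so every action played still has $G(x^*)-G(x)\le10C_2n^2\delta$. Altogether, the regret of the window is at most $Cn^6W(\eps+v)\log T$.

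\textbf{Step 3: Summation.}
We have $1\le W\le T$, so there are at most $2T/W$ windows. Their variations sum to at most $V$. Since $V\le T\eps^{p+3}$, we have $WV\le T\eps$. The total regret is thus at most $Cn^6T\eps\log T$, which is the stated bound.
\end{proof}

\subsection{Followers without a curvature upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:literal}]
\textbf{Step 1: Upper bound.}
Define $D$ and $n$ with $\bar s=1$. We first show that~\eqref{eq:modulus} holds on $\GSE$. Each $g(x,\cdot)$ is convex and bounded by $C$ on $\Y$, hence $C$-Lipschitz on $[-3/2,3/2]^m$. Fix $x,x'$ and put
\[
\delta=|\tg(x)-\tg(x')|,\qquad\phi=g(\cdot,\tg(x'))-g(\cdot,\tg(x)).
\]
Then $|\phi|\le C\delta$ on $\X$, and strong convexity gives $\mu\delta^2\le\phi(x)-\phi(x')$. Applying (P1) and (P2) to $\phi$ along each coordinate, we get
\[
\mu\delta^2\le CT^{-3}+CD^2(\delta+T^{-3})|x-x'|.
\]
If $\delta\le1/T$, then~\eqref{eq:modulus} is immediate. Otherwise it follows on dividing by $\delta$.

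Now run Algorithm~\ref{alg} with $p=d$, replacing the certification loop as follows. Partition $\X$ into $\lceil1/\Delta\rceil^d$ equal cubes. In each cube that meets $\A$, play one batch at one point of $\A$, and use the resulting $\hat y$ as $y(x)$ for every $x\in\A$ in the cube. A phase has at most $C\Delta^{-d}$ batches. If the batch averages are accurate to $2\Delta$, then by~\eqref{eq:modulus} the scores are accurate to $Cn^2\Delta$. These are the only properties of a phase used in the proof of Theorem~\ref{thm:upper}, which gives the first statement.

\textbf{Step 2: Lower bound.}
The bound with exponent $\min(d,m)$ follows from Theorem~\ref{thm:lower} with the profile~\eqref{eq:inclusion} and $b=1$, since its followers lie in $\GSE$. For the exponent $d/2$ we use a thresholded response, in the spirit of the ReLU example of~\citep{zhao}. Take $f(x,y)=y_1$ and, for $a\in\X$, $0<\eps\le1/2$ and $0\le\tau\le1$,
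\[
g_{a,\tau}(x,y)=\tfrac12|y|^2+\sqrt{y_1^2+\tau^2}-y_1\big(1+\eps-|x-a|^2/d\big).
\]
For $\tau=0$, the response is $u_a(x)=(\eps-|x-a|^2/d)_+\,e_1$. It vanishes outside a ball of radius $\sqrt{d\eps}$. Lemma~\ref{lem:testing} therefore applies to these responses with $u_0=0$ and $p=d/2$.

For $\tau>0$, we have $0\le g_{a,\tau}-g_{a,0}\le\tau$. By strong convexity, the response of $g_{a,\tau}$ is within $\sqrt\tau$ of $u_a$, and $g_{a,\tau}\in\GSE$. Replace each $u_a$ by this response in the random sequence of the lemma. For small $\tau$, the variation is at most $V$; if $V=0$, the sequence remains constant. The law of the at most $2T$ observations changes by at most $C\sqrt{T\tau}$ in total variation, and the regret of each round changes by at most $2\sqrt\tau$. Both estimates are uniform over algorithms. Taking $\tau$ small enough in terms of $T$ and $V$ preserves half of the lower bound.
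\end{proof}

\end{document}
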